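# A short analysis of random order greedy for at most four parts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The greedy algorithm builds a solution one element at a time, always taking the largest available gain. We consider it for the following problem. A finite set $\mathcal U$ is split into non-empty parts $P_1,\dots,P_r$, and we must pick one element from each part so as to maximize a function $f\colon 2^{\mathcal U}\to\mathbb R$. Throughout, $f$ is monotone and submodular, and $f(\emptyset)=0$. Writing $f(X|A)=f(X\cup A)-f(A)$, it follows that

$$f(x|B)\le f(x|A)\ \text{ if } A\subseteq B,\qquad\text{and}\qquad f(X|A)\le\sum_{x\in X}f(x|A).$$

For example, $f$ may be a *coverage function*: the elements of $\mathcal U$ are sets of weighted points, and $f(A)$ is the weight of the union of the sets in $A$.

*Random order greedy* visits the parts in a random order:

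1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,r\}$, and let $A_0(\pi)=\emptyset$.
2. For $t=1,\dots,r$, form $A_t(\pi)$ by adding to $A_{t-1}(\pi)$ an element $x\in P_{\pi(t)}$ that maximizes $f(x|A_{t-1}(\pi))$.
3. Output $A_r(\pi)$.

As in [Fil18], ties may be broken by any rule under which the choice at step $t$ depends only on $\pi(1),\dots,\pi(t)$.

**Definition 1.1.** Let $\mathrm{OPT}$ be the optimal value. The number $\rho(r)$ is the infimum of $\mathbb E f(A_r(\pi))/\mathrm{OPT}$ over all instances with $r$ parts and $\mathrm{OPT}>0$, and over all such tie-breaking rules.

Any fixed order guarantees the ratio $1/2$ [FNW78]. Korula, Mirrokni and Zadimoghaddam [KMZ18] showed that a random order does better in the special case of submodular welfare, and Buchbinder, Feldman, Filmus and Garg [BFFG20] proved that $\rho(r)\ge 0.5096$ for all $r$. Filmus [Fil18] determined $\rho(r)$ for $r\le3$, proved that $103/180\le\rho(4)\le19/33$, and announced without proof that $\rho(4)\le207/361$. The upper bounds $7/12$ and $19/33$ also appear in [BFFG20].

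For three and four parts, the lower bounds of [Fil18] use a purpose-built proof system and seven certificates selected by computer. The bound $19/33$ uses a computer-generated instance, whose long verification is omitted there. We give a short, self-contained proof of Filmus's theorem, in a sharper form.

**Theorem 1.2.** *For $r=1,2,3,4$, the ratio $\rho(r)$ equals $1$, $2/3$, $7/12$ and $103/180$, respectively. In particular, $103/180\le\rho(4)\le19/33$.*

The case $r=1$ is trivial. The other lower bounds come from a single statement, proved by also running the algorithm on the reversed order:

*For $2\le r\le4$, the last two steps recover at least a fraction $r/(r^2-1)$ of the expected remaining gap to the optimum.*

For the upper bound on $\rho(4)$ we give a new instance, which can be checked in a few lines. We know of no earlier determination of $\rho(4)$.

## 2 An upper bound method

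We use symmetric coverage instances, following [Fil18, Section 4.1.1]. The sets chosen in any one run will be disjoint, which leaves little to verify.

Let $V$ be a finite set of points with positive weights $w$. Each point carries one or two subscripts from $\{1,\dots,r\}$. A permutation $\sigma$ acts by replacing each subscript $i$ with $\sigma(i)$, and we assume that this preserves $V$ and $w$. Let $O_i$ be the set of points whose first subscript is $i$.

Let $T_1,\dots,T_r\subseteq V$ be disjoint sets of strictly decreasing weight, where $T_t$ is invariant under the permutations that fix each of $1,\dots,t$. The part $P_i$ consists of $O_i$ and all sets $\sigma T_u$ with $\sigma(u)=i$. We call $\sigma T_u$ a *copy* of $T_u$. Equal sets in different parts count as different elements, and $f$ is the coverage function.

The *free weight* of a set at step $t$ is the weight of its points outside $T_1\cup\dots\cup T_{t-1}$.

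**Lemma 2.1.** *Suppose that at each step $t$, the set $O_t$ and every copy of $T_1,\dots,T_{t-1}$ in $P_t$ have free weight at most $w(T_t)$. Then*

$$\rho(r)\le\frac{w(T_1)+\dots+w(T_r)}{w(V)}.$$

*Proof.* Take the identity order, and suppose that $T_1,\dots,T_{t-1}$ have been chosen. By disjointness, $T_t$ gains $w(T_t)$. A copy of $T_u$ with $u\ge t$ cannot gain more, since its entire weight is at most $w(T_t)$. The hypothesis handles the rest of $P_t$. Hence the algorithm may choose $T_1,\dots,T_r$.

By symmetry, on the order $\pi$ it may choose $\pi T_1,\dots,\pi T_r$. This rule is allowed, because $\pi T_t$ depends only on $\pi(1),\dots,\pi(t)$. Finally, $O_1,\dots,O_r$ cover $V$. $\square$

## 3 A lower bound method

Fix an optimal solution $o_1,\dots,o_r$ with $o_i\in P_i$. Let

$$g_t=\mathbb E\,[f(A_t(\pi))-f(A_{t-1}(\pi))]$$

be the expected gain at step $t$, so that the output has expected value $g_1+\dots+g_r$. We start with a standard observation.

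**Lemma 3.1.** *Fix $1\le t\le j\le r$. If $\sigma$ is a uniformly random order and $x\in P_{\sigma(j)}$ is any element determined by $\sigma$, then $\mathbb E f(x|A_{t-1}(\sigma))\le g_t$.*

*Proof.* Exchange positions $t$ and $j$ of $\sigma$. The new order is uniformly random, leads to the same first $t-1$ choices, and offers $x$ at step $t$. $\square$

In particular,

$$\mathrm{OPT}\le\sum_{j=1}^r\mathbb E f(o_{\pi(j)})\le r g_1. \tag{1}$$

**Lemma 3.2.** *Let $2\le r\le4$, and let $\Delta=\mathrm{OPT}-(g_1+\dots+g_{r-2})$. Then*

$$g_{r-1}+g_r\ge\frac{r}{r^2-1}\,\Delta.$$

*Proof.* Let $\bar\pi$ be the reverse of $\pi$, and put $A=A_{r-2}(\pi)$ and $B=A_{r-2}(\bar\pi)$. Since $r\le4$, the first $r-2$ parts of either order are among the last two parts of the other.

Let $X$ be the list consisting of the elements of $B$, in the order chosen, followed by $o_{\pi(r-1)}$ and $o_{\pi(r)}$. It has $r$ entries, possibly with repetitions. Each entry lies either always in $P_{\pi(r-1)}$ or always in $P_{\pi(r)}$. Adding first $X$ and then the remaining optimal elements to $A$ gives

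$$\mathrm{OPT}\le f(A)+f(X|A)+\sum_{j=1}^{r-2}f(o_{\pi(j)}|B).$$

By Lemma 3.1 for $\bar\pi$, each term in the last sum has expectation at most $g_{r-1}$. Therefore

$$\Delta\le\mathbb E f(X|A)+(r-2)g_{r-1}. \tag{2}$$

We bound $\mathbb E f(X|A)$ in two ways. Applying Lemma 3.1 for $\pi$ to each entry of $X$ bounds it by $rg_{r-1}$, so

$$\Delta\le2(r-1)g_{r-1}. \tag{3}$$

Alternatively, let $\pi'$ be $\pi$ with its last two positions exchanged. Let $p$ and $q$ be the elements chosen at step $r-1$ on $\pi$ and on $\pi'$, respectively. Then

$$f(X|A)\le f(p|A)+f(q|A\cup\{p\})+\sum_{x\in X}f(x|A\cup\{p,q\}).$$

The first term has expectation $g_{r-1}$. Each of the other $r+1$ terms has expectation at most $g_r$. Indeed, for an element of $P_{\pi(r)}$, such as $q$, condition only on $A\cup\{p\}$ and apply Lemma 3.1 for $\pi$. For an element of $P_{\pi(r-1)}$, condition only on $A\cup\{q\}$ and apply it for $\pi'$. Thus (2) gives

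$$\Delta\le(r-1)g_{r-1}+(r+1)g_r. \tag{4}$$

Adding (3) to $r-1$ times (4) yields $r\Delta\le(r^2-1)(g_{r-1}+g_r)$. $\square$

Since $r/(r^2-1)\le1$, the lemma has the following consequence for $2\le r\le 4$. If $g_1+\dots+g_{r-2}\ge c\cdot\mathrm{OPT}$ always holds, then

$$\rho(r)\ge c+(1-c)\,\frac{r}{r^2-1}. \tag{5}$$

## 4 Two and three parts

### 4.1 Upper bounds

The two instances are essentially those of [Fil18, Section 2.1] and [BFFG20, Section 4]. All weights are $1$, and we check the hypothesis of Lemma 2.1.

For $r=2$, take $O_i=\{a_i,b_i,c_i\}$ and

$$T_1=\{b_2,c_1,c_2\},\qquad T_2=\{a_2\}.$$

At steps $t=1,2$, the set $O_t$ has free weight $3,1$. The copy of $T_1$ in $P_2$ has only $b_1$ free at step 2. Hence $\rho(2)\le4/6$.

For $r=3$, take $O_i=\{a_i,b_i,c_i,d_i\}$ and

$$T_1=\{b_2,b_3,c_2,c_3\},\qquad T_2=\{c_1,d_3\},\qquad T_3=\{a_3\}.$$

At steps $t=1,2,3$, the set $O_t$ has free weight $4,2,1$. A copy of $T_1$ has at most $b_1,c_1$ free at step 2, and at most $b_1$ at step 3. A copy of $T_2$ has at most its $d$-point free at step 3. Hence $\rho(3)\le7/12$.

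### 4.2 Lower bounds

In (5) we can take $c=0$ for $r=2$, and by (1) we can take $c=1/3$ for $r=3$. This gives

$$\rho(2)\ge\frac23,\qquad \rho(3)\ge\frac13+\frac23\cdot\frac38=\frac7{12}.$$

## 5 Four parts

### 5.1 Upper bound

We use the following points, where $1\le i,j\le4$:

| points | $a_i,\ b_i$ | $c_i,\ d_i,\ x_{ij}$ | $y_{ij}$ for $i\ne j$ |
|---|---|---|---|
| weight | 21 | 7 | 2 |

Each $O_i$ weighs $2\cdot21+6\cdot7+3\cdot2=90$, so $w(V)=360$. Let

$$\begin{aligned}
T_1&=\{b_i,x_{i1},y_{i1}: i\ne1\}, & w(T_1)&=90,\\
T_2&=\{c_3,c_4,x_{32},x_{42},x_{34},x_{43}\}\cup\{y_{ij}: j\ne1,\ i\ne j\}, & w(T_2)&=60,\\
T_3&=\{d_4,x_{33}\}\cup\{x_{i4}: i\ne3\}, & w(T_3)&=35,\\
T_4&=\{a_4\}, & w(T_4)&=21.
\end{aligned}$$

These sets are disjoint and have the required invariance. All $y$-points are covered after step 2. The following matrix shows the step at which $x_{ij}$ is covered, with a dot for never:

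$$\begin{pmatrix}\cdot&\cdot&\cdot&3\\ 1&\cdot&\cdot&3\\ 1&2&3&2\\ 1&2&2&3\end{pmatrix}.$$

Lemma 2.1 asks about four kinds of sets in $P_t$.

- **The set $O_t$.** Its free weight is $90$ for $t=1$ and $90-30=60$ for $t=2$. For $t=3$ its free points are $a_3,d_3,x_{33}$, of total weight $35$. For $t=4$ only $a_4$ is free.
- **The copy $\{b_i,x_{it},y_{it}:i\ne t\}$ of $T_1$, for $t\ge2$.** Its only free $b$-point is $b_1$, so for $t=2$ its free weight is $21+3\cdot9\le60$. For $t=3$ its free points are $b_1,x_{13},x_{23}$, of total weight $35$. For $t=4$ only $b_1$ is free.
- **A copy of $T_2$, for $t\ge3$.** Apart from $y$-points it is $\{c_k,c_l,x_{kt},x_{lt},x_{kl},x_{lk}\}$, with $k,l,t$ distinct. One of $x_{kl},x_{lk}$ lies below the diagonal and is already covered, which leaves at most $35$. For $t=4$ the fourth column is covered as well, which leaves at most $21$.
- **A copy of $T_3$, for $t=4$.** It is $\{d_l,x_{44},x_{1l},x_{2l},x_{3l}\}$ for some $l\ne4$. Both $x_{44}$ and $x_{3l}$ are covered, which leaves at most $21$.

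Hence $\rho(4)\le(90+60+35+21)/360=103/180$.

### 5.2 Lower bound

Adding the optimal elements to $A_1(\pi)$ gives

$$\mathrm{OPT}\le f(A_1(\pi))+f(o_{\pi(1)})+\sum_{j=2}^4f(o_{\pi(j)}|A_1(\pi)).$$

By Lemma 3.1, $\mathrm{OPT}\le2g_1+3g_2$. Adding $\mathrm{OPT}/4\le g_1$ from (1), we get $g_1+g_2\ge\frac5{12}\mathrm{OPT}$. Now (5) yields

$$\rho(4)\ge\frac5{12}+\frac7{12}\cdot\frac4{15}=\frac{103}{180}.$$

This completes the proof of Theorem 1.2.

## 6 Methodology

We close by describing where the arguments come from. The proof of Theorem 1.2 does not depend on this section.

### 6.1 Upper bounds

Equality in the lower bound for four parts forces the gains $90,60,35,21$ when $\mathrm{OPT}=360$, and the instance of Section 5.1 was designed around these values. Its new feature is the use of points with two subscripts. The points $x_{14},x_{24}$ lie in both a copy of $T_1$ and a copy of $T_2$ in $P_4$. By covering them, $T_3$ weakens two candidates for the last step at once.

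As in [Fil18], a perturbation removes the need for adversarial ties. In our three instances, every copy of $T_t$ in $P_t$ other than $T_t$ contains a point covered before step $t$. This point is $c_3$ for $(r,t)=(3,2)$, it is $y_{21}$ for $(4,2)$, and it is $x_{41}$ or $x_{42}$ for $(4,3)$. In the remaining cases there is no other copy. Now give each copy of each $T_u$ a private point of weight $u\epsilon$. For small $\epsilon>0$, the set $\pi T_t$ becomes the unique best choice at step $t$. Letting $\epsilon\to0$ gives the same upper bounds under every tie-breaking rule.

### 6.2 Lower bounds

Lemma 3.2 grew out of the certificates in [Fil18]. In the notation of that paper, (4) gives the weight vectors $(1,3)$, $(1,2,4)$ and $(1,1,3,5)$. Inequality (3) gives $(2,0)$, $(1,4,0)$ and $(1,1,6,0)$. All of these except $(1,4,0)$ are used there, as are (1) and the inequality $\mathrm{OPT}\le2g_1+3g_2$. Comparisons between runs on rearranged orders also appear in [KMZ18].

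The simplification comes from using $(1,4,0)$ in place of Filmus's $(1,3,2)$. The cases $r=2,3,4$ then become one argument about an order and its reverse, and neither the proof system nor the linear programs are needed.
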